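\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}
\newtheorem{prob}{Problem}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Int}{Int}

\title{\LARGE \bf Safe regulation of an integrator without switching: a bounded cost ratio takes exactly $n$ controllers in dimension $n\ge 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper studies how close to optimal a safe controller can be if it never switches to a backup policy. We consider the single integrator in $\R^n$ with quadratic cost. The safe set is a polyhedral ball, possibly non-convex, and therefore carries a barrier Lyapunov function. A controller may be time-varying or adaptive, but its trajectories must depend continuously on the initial state and settle in the unit ball locally uniformly. We allow a bank of such controllers and charge each initial state the cost of the best member. With $n$ controllers, the worst-case ratio to the optimal cost can always be brought below $3+\epsilon$, and with $n+1$ below $1+\epsilon$. With $n-1$ controllers, the best achievable ratio is unbounded over safe sets for every $n\ge3$. For $n\ge6$, it outgrows every computable function of the size of the safe set.
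\end{abstract}

\section{Introduction}

A reinforcement learning (RL) controller for a physical system has to respect state constraints while it is still learning. One remedy is to hand control to a backup policy when needed. Another is to add the gradient of a barrier Lyapunov function (BLF) \cite{tee} to the learned input, so that no handover occurs. Bandyopadhyay and Bhasin \cite{bb} take the second route for an actor-critic-identifier scheme, and Cohen and Belta \cite{cb} use a related safeguard. In \cite{bb}, the absence of switching is presented as an advantage, partly because switching is said to cost optimality. The shape of the safe set is restricted only by the existence of a suitable BLF, and a better Lagrange multiplier is suggested as a way to lower the cost. This raises the question of how close to optimal any design without switching can come.

In the literature, the limits of continuous control are mostly studied through topological obstructions \cite{wilson,kr,desa}. These results concern the existence of Lyapunov functions, navigation functions and barrier functions. They give no obstruction for a fully actuated system whose safe set is a ball.

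Another line of work counts the continuous rules that a motion planner needs. On a contractible space one rule is enough \cite{farber}. On closed orientable Riemannian manifolds, one extra rule gives the optimal \emph{average} path length \cite{bc}, while exactly shortest paths lead to the notion of geodesic complexity \cite{recio}. These works do not determine how many rules are needed for \emph{approximate} optimality from \emph{every} initial state.

A third line of work concerns computability. Lyapunov stability of polynomial vector fields was recently shown to be undecidable \cite{korda}. Closer to our subject, Nabutovsky \cite{nab95,nab96} turned undecidability in topology into non-computable lower bounds on geometric deformations. Nabutovsky and Weinberger \cite{nw} constructed homology spheres with strong geometric properties that no algorithm can tell from the standard sphere. Our lower bound follows this principle, and we regard its one-controller case as an application of their ideas. The new point is the exact number of controllers at which the phenomenon stops.

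In this paper, we find that number for the single integrator. The lower bounds concern the trajectories alone, so they hold even when the dynamics are known. They cannot be avoided by changing the barrier, multiplier, network or update law, as long as the closed loop stays continuous and regulates locally uniformly.

\subsubsection*{Contributions}
We make three contributions, all for polyhedral balls and for worst-case initial states. First, we show that $n$ controllers achieve a cost ratio of $3+\epsilon$ and that $n+1$ achieve $1+\epsilon$ (Theorem~\ref{thm:upper}). Second, for $n\ge6$, we construct safe sets on which any $n-1$ controllers have a common initial state where all of them do non-computably badly (Theorem~\ref{thm:lower}). Third, for $n=3,4,5$, we give explicit safe sets on which the ratio for $n-1$ controllers grows at least quadratically with the width of the set (Theorem~\ref{thm:knot}). Hence the least number of controllers with a uniformly bounded ratio is exactly $n$ for every $n\ge3$.

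\subsubsection*{Notations}
We write $\norm{\cdot}$ for the Euclidean norm and $\Q\triangleq[-2,2]^n$. PL means piecewise linear; see \cite{rs} for the standard facts that we use. Homology has integer coefficients unless stated otherwise. A group $G$ is \emph{superperfect} if $H_1(G)=H_2(G)=0$. A closed oriented $n$-manifold $M$ is \emph{essential} if its fundamental class has nonzero image in $H_n(\pi_1M;\QQ)$. An open subset $U$ of a space $X$ is \emph{loop-trivial} if every loop in $U$ is null-homotopic in $X$.

\section{Preliminaries}

We consider the system and cost
\begin{equation}\label{eq:sys}
\dot x=u,\qquad J=\int_0^\infty\big(\norm{x}^2+\norm{u}^2\big)\,dt,
\end{equation}
where $x,u\in\R^n$ and $n\ge3$, subject to $x(t)\in\C$ for all $t\ge0$. This is \cite[Problem 1]{bb} with zero drift and identity matrices. Let $J^*(x)$ be the infimum of $J$ over safe trajectories starting at $x$.

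\begin{assm}\label{assm:ball}
The safe set $\C\subset\R^n$ is a polyhedron that contains $\Q$ and is PL homeomorphic to $[-1,1]^n$.
\end{assm}

We put $\Omega\triangleq\Int(\C)$. We say that $\C$ has \emph{size at most $N$} if it has a triangulation with vertices in $\mathbb Z^n\cap[-N,N]^n$.

\begin{defn}\label{def:ctrl}
A \emph{controller} consists of an open set $D\subset\Omega$ and a continuous map $\xi:[0,\infty)\times D\to\C$ such that
\begin{enumerate}
\item $\xi(0,x)=x$, and $\xi(\cdot,x)$ is locally absolutely continuous;
\item for each compact $K\subset D$ there is a $T$ with $\norm{\xi(t,x)}\le1$ for all $t\ge T$ and $x\in K$.
\end{enumerate}
\end{defn}

For $x\in D$, let $J_\xi(x)$ be the cost of $\xi(\cdot,x)$, and define the \emph{transient length}
\begin{equation}
\ell_\xi(x)\triangleq\int_{\{t:\norm{\xi(t,x)}>1\}}\norm{\partial_t\xi(t,x)}\,dt .
\end{equation}
Both quantities are set to $\infty$ for $x\notin D$.

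\begin{prob}[Best bank of $k$ controllers]
Estimate
\begin{equation}
\rho_k(\C)\triangleq\inf_{\xi_1,\dots,\xi_k}\ \sup_{x\in\Omega\setminus\{0\}}\ \min_{1\le i\le k}\frac{J_{\xi_i}(x)}{J^*(x)} .
\end{equation}
\end{prob}

\begin{rem}
Fix the gains, barrier, multiplier and initial weights of a learning scheme such as that of \cite{bb}. The scheme is then a controller, provided its state trajectories are safe, depend continuously on $x(0)$, and are uniformly ultimately bounded with ultimate bound at most $1$. A bank models $k$ such designs, with the best one chosen in hindsight for each initial state.
\end{rem}

The running cost dominates $2\norm{x}\norm{u}$, and hence $|\frac{d}{dt}\norm{x}^2|$. A trajectory of finite cost therefore tends to $0$, and
\begin{equation}\label{eq:basic}
J_\xi(x)\ge2\ell_\xi(x),\qquad J_\xi(x)\ge\sup_t\norm{\xi(t,x)}^2 .
\end{equation}
Likewise $J^*(x)\ge\norm{x}^2$. Equality holds, with $u=-x$, whenever the segment $[0,x]$ lies in $\C$.

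\subsection{Existence of Barriers and Controllers}

We first check that our safe sets are among those allowed in \cite{bb}, and that a single controller always has a finite ratio.

\begin{lem}\label{lem:blf}
Under Assumption~\ref{assm:ball}, $\rho_1(\C)<\infty$. Moreover, for every $\gamma>0$ there is a smooth positive-definite $B_f:\Omega\to\R$ that tends to $\infty$ at $\partial\C$ and satisfies the condition $\gamma\norm{\nabla B_f}\ge B_f$ of \cite[Construction 1]{bb}.
\end{lem}

\begin{proof}
Take a PL homeomorphism $h:\C\to[-1,1]^n$ with $h(0)=0$. It is bi-Lipschitz, so $\xi(t,x)=h^{-1}(e^{-t}h(x))$ is a controller with cost $O(\norm{x}^2)$.

The set $\Omega$ is PL homeomorphic to $\R^n$, so there is a diffeomorphism $\Psi:\Omega\to\R^n$ with $\Psi(0)=0$ \cite{munk60}. Put $b=\norm{\Psi}^2$ and $B_f=b\,e^{\chi(b)}$, with $\chi$ smooth and increasing. Then
\[
\norm{\nabla B_f}/B_f=\big(1/b+\chi'(b)\big)\norm{\nabla b}.
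\]
This tends to $\infty$ at the origin. On each compact shell $0<b_0\le b\le b_1$, the norm $\norm{\nabla b}$ has a positive minimum. It suffices to choose $\chi'$ large enough.
\end{proof}

\subsection{Controller Bank Design}

Covering $\C$ by small cells, as in the usual dimension bound for motion planners \cite{farber}, uses $n+1$ controllers. We save one controller by treating each radial segment as a single cell.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{assm:ball}, $\rho_n(\C)\le3$ and $\rho_{n+1}(\C)=1$.
\end{thm}

\begin{proof}
Fix $\epsilon>0$. Every subpolyhedron $Y\subset\C$ has an open neighborhood $O$ in $\C$ and a retraction $\pi:O\to Y$ with the following property. The segment $[x,\pi(x)]$ lies in $\C$ and costs at most $\epsilon$ at unit speed. To obtain $\pi$, triangulate $\C$ with $Y$ as a full subcomplex, keep the barycentric coordinates of the vertices of $Y$, renormalize them, and shrink $O$.

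For a unit vector $\theta$, take $Y=\Q\cup(\C\cap\R_{\ge0}\theta)$ and call the neighborhood $O_\theta$. One component of $Y$ is star-shaped about $0$. The finitely many others are radial segments or points. For $x\in O_\theta$, put $y=\pi(x)$, and let $a$ be the point closest to $0$ in the component of $y$. We use the following rule.
\begin{enumerate}
\item Move from $x$ to $y$ at unit speed.
\item Apply $u=-x$ until $a$ is reached (forever if $a=0$).
\item Follow a fixed safe trajectory from $a$ of cost at most $J^*(a)+\epsilon$.
\end{enumerate}
The point $a$ is locally constant in $x$, and the finite durations are continuous in $x$. Thus the rule is continuous, and it converges to $0$ uniformly. On $\Q$ it is $u=-x$, which is optimal.

The second phase costs $\norm{y}^2-\norm{a}^2$. Running the first two phases backward gives $J^*(a)\le\norm{y}^2+\epsilon+J^*(x)$, which also holds trivially if $a=0$. In addition, $\norm{y}^2\le J^*(y)\le J^*(x)+\epsilon$. The total cost is therefore at most
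\begin{equation}\label{eq:three}
\norm{y}^2+J^*(a)+2\epsilon\le3J^*(x)+5\epsilon .
\end{equation}

The compact set $\C\setminus O_\theta$ misses the ray through $\theta$. Hence $\theta$ has a neighborhood $\Theta_\theta$ in $S^{n-1}$ such that all points of $\C$ with direction in $\Theta_\theta$ lie in $O_\theta$. Triangulate $S^{n-1}$ finely. For $j=0,\dots,n-1$, let $\mathcal F_j$ consist of the open stars, in the barycentric subdivision, of the barycenters of the $j$-simplices. The members of each $\mathcal F_j$ are pairwise disjoint, the $n$ families cover $S^{n-1}$, and each member lies in some $\Theta_\theta$.

Controller $j$ applies $u=-x$ to initial states in $\Int(\Q)$. To initial states in $\Omega$ whose direction lies in a member of $\mathcal F_j$, it applies the rule of the corresponding $\theta$. These definitions agree on overlaps. Since $J^*\ge4$ outside $\Int(\Q)$, \eqref{eq:three} gives $\rho_n\le3+2\epsilon$.

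For $n+1$ controllers, take instead $Y=\Q\cup\{z\}$ for each $z\in\C$. The same rule now costs at most $J^*(y)+2\epsilon\le J^*(x)+3\epsilon$. A fine triangulation of $\C$ gives $n+1$ families of disjoint stars, which we use as before. Hence $\rho_{n+1}\le1+\epsilon$. Finally, let $\epsilon\to0$.
\end{proof}

\begin{rem}
These controllers store the initial state and use the model. They show where the lower bound below must stop, and are not proposed as learning algorithms.
\end{rem}

\subsection{Core Design}

We next build a compact manifold $X$ that cannot be covered by $n-1$ loop-trivial sets. It will be placed inside all the safe sets of Theorem~\ref{thm:lower}. The obstruction is a version of the nerve argument behind Gromov's vanishing theorem \cite{gromov}.

\begin{lem}\label{lem:cover}
Let $M$ be a connected essential $n$-manifold. Let $P\subset M$ be a compact connected $n$-dimensional submanifold such that the image of $\pi_1P$ in $\pi_1M$ is finite or cyclic. Then $X=M\setminus\Int(P)$ is not a union of $n-1$ loop-trivial open sets.
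\end{lem}

\begin{proof}
Suppose $U_1,\dots,U_{n-1}$ is such a cover, and put $G=\pi_1M$. The sets $U_i\setminus\partial X$, together with $P$ enlarged by an open collar, form a cover of $M$ by $n$ open sets. Lift it to the universal cover $\tilde M$, and let $\mathcal N$ be the nerve of the connected components of the lifts.

The vertices of a simplex of $\mathcal N$ come from different members of the cover. Hence $\dim\mathcal N\le n-1$, and the stabilizer $G_\sigma$ of a simplex $\sigma$ fixes its vertices. Vertices coming from a set $U_i$ have trivial stabilizer, so all simplices of positive dimension do too. The remaining vertices have finite or cyclic stabilizer.

A partition of unity on $M$ gives a $G$-map $\tilde M\to\mathcal N$. The classifying map $M\to BG$ therefore factors up to homotopy through $EG\times_G\mathcal N$. The rational homology of this space is the limit of a spectral sequence with $E^1_{pq}=\bigoplus_\sigma H_q(G_\sigma;\QQ)$, where the sum runs over orbits of $p$-simplices \cite[Ch. VII]{brown}. Every term with $p+q=n$ vanishes. Thus $[M]$ maps to zero in $H_n(G;\QQ)$, a contradiction.
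\end{proof}

We use the following known facts.

\emph{(F1)} For $n\ge5$ there is an essential smooth homology $n$-sphere. Indeed, $S^n$ is the plus construction $T^+$ of a finite aspherical complex $T$ \cite{kt,maunder}. Every element of $\pi_n(T^+)$ is represented by a map from a homology sphere to $T$ \cite{hv}, and this sphere can be smoothed \cite{kervaire}. A generator gives the claim. See also \cite[Sec. 2]{nw}.

\emph{(F2)} Let $K$ be a finitely presented group with generators $x_1,\dots,x_q$, and let $w$ be a word. Form $K_w$ by adding generators $a,b,c$ and the relations
\begin{align*}
a^{-1}ba&=c^{-1}b^{-1}cbc,\\
a^{-2}b^{-1}aba^2&=c^{-2}b^{-1}cbc^2,\\
a^{-3}[w,b]a^3&=c^{-3}bc^3,\\
a^{-3-i}x_iba^{3+i}&=c^{-3-i}bc^{3+i}\quad(1\le i\le q).
\end{align*}
If $[w,b]$ is killed, then $b,c,a,x_i$ are killed in turn. So $K_w$ is perfect and normally generated by $w$. If $w\ne1$ in $K$, then $K_w$ is an amalgam of $K*\langle a,b\rangle$ and a free group of rank two along a free subgroup \cite[Sec. 3]{miller}. In that case $K\to K_w$ is injective, and by Mayer--Vietoris it is injective on $H_j(\cdot\,;\QQ)$ for $j\ge2$.

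\emph{(F3)} The universal central extension $\tilde K_w\to K_w$ is superperfect, and a finite presentation of it can be computed \cite[Prop. 1.3, Cor. 3.6]{bridson}. Central extensions of superperfect groups split, so every homomorphism from a superperfect group to $K_w$ lifts to $\tilde K_w$.

\emph{(F4)} There are a finitely presented group $\Gamma$ and a computable sequence of words $w_e$ such that $w_e=1$ in $\Gamma$ exactly when Turing machine $e$ halts (Novikov--Boone; see \cite{miller}).

\emph{(F5)} A compact contractible PL manifold of dimension at least $6$ with simply connected boundary is a PL ball, by the $h$-cobordism theorem \cite{rs}.

The next lemma is Kervaire's construction \cite{kervaire} in relative form.

\begin{lem}\label{lem:kerv}
Let $S$ be a smooth homology $d$-sphere with $d\ge5$. Let $G$ be a finitely presented superperfect group and $\varphi:\pi_1S\to G$ a homomorphism. There is a smooth cobordism $Z$ from $S$ to a homology sphere $S'$ such that
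\begin{enumerate}
\item $H_*(Z,S)=0$;
\item $\pi_1Z\cong G$, and the inclusion of $S$ induces $\varphi$;
\item $\pi_1S'\to\pi_1Z$ is an isomorphism.
\end{enumerate}
\end{lem}

\begin{proof}
The group $G$ arises from $\pi_1S$ by adding finitely many generators and relations. Attach the corresponding $1$- and $2$-handles to $S\times[0,1]$, with framings for which the spin structure extends. Call the result $Z_1$ and its new boundary $S_1$. The dual handles have index at least $4$, so $S_1\to Z_1$ induces isomorphisms on $\pi_1$ and $H_2$.

Since $G$ is perfect, $H_*(Z_1,S)$ is concentrated in degree $2$, where it is free and isomorphic to $H_2(Z_1)$. Since $H_2(G)=0$, Hopf's theorem shows that a basis of $H_2(S_1)$ is represented by $2$-spheres. As $d\ge5$, these can be embedded disjointly. Their normal bundles are trivial because $S_1$ is spin.

Attach $3$-handles along these spheres to obtain $Z$. Properties 1 and 2 follow. All dual handles have index at least $3$, which gives property 3. By duality, $S'$ is a homology sphere.
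\end{proof}

Let $A=\langle s,t\mid s^3=t^5=(st)^2\rangle$ be the binary icosahedral group. It is finite and nontrivial. Its presentation $2$-complex is acyclic, so $A$ is superperfect.

\begin{lem}\label{lem:core}
For $n\ge6$ there is a compact acyclic smooth $n$-manifold $X$ such that
\begin{enumerate}
\item $\pi_1\partial X\cong A$, and this group injects into $\pi_1X$ and normally generates it;
\item $X$ is not a union of $n-1$ loop-trivial open sets.
\end{enumerate}
\end{lem}

\begin{proof}
Take $M_0$ from (F1). Its group $\Pi=\pi_1M_0$ is superperfect. Apply (F2) to $K=\Pi*A$ and a nontrivial $w\in A$, and put $G=\tilde K_w$. By (F3), $\Pi$ and $A$ lift to $G$. The lift of $A$ is injective, because $A\to K_w$ is. The quotient of $G$ by the normal closure of $A$ is both perfect and a quotient of the center, so it is trivial.

Apply Lemma~\ref{lem:kerv} to $M_0$ and $\Pi\to G$. This gives a homology $n$-sphere $M$ with $\pi_1M=G$. The cobordism maps to $BG$, so $[M]$ and $[M_0]$ have the same image in $H_n(G;\QQ)$ up to sign. By (F2), that image remains nonzero in $H_n(K_w;\QQ)$. Thus $M$ is essential.

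By general position, embed the presentation complex of $A$ in $M$ so that it induces $A\to G$. Let $P$ be a smooth regular neighborhood of it, and put $X=M\setminus\Int(P)$. The codimension is at least $3$, so $\pi_1\partial P\cong A$ and $\pi_1X\cong G$. Since $P$ is acyclic, so is $X$, by duality. Property 2 follows from Lemma~\ref{lem:cover}.
\end{proof}

\subsection{Safe Set Design}

We now enlarge $X$ in a way that depends on a Turing machine. The manifold $X$, a triangulation of it, and the isomorphism $\pi_1\partial X\cong A$ are fixed finite data.

\begin{lem}\label{lem:family}
Let $n\ge6$. There is an algorithm that, given $e$, outputs a finite simplicial complex $\C_e$ in $\R^n$ and a subcomplex $X_e$ homeomorphic to $X$, with these properties.
\begin{enumerate}
\item All vertices are integral, $0$ is a vertex, $\Q\subset\C_e$, and $X_e\subset\Int(\C_e)\setminus\Q$.
\item If machine $e$ halts, then $\C_e$ is a PL $n$-ball.
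\item Otherwise, $\pi_1X_e\to\pi_1\C_e$ is injective.
\end{enumerate}
\end{lem}

\begin{proof}
The boundary $S=\partial X$ is a homology $(n-1)$-sphere. Apply (F2) to $K=A*\Gamma$ and $w=w_e$. Write $K_e$ for the resulting group and $\tilde K_e$ for its universal central extension.

Consider compact triangulated PL $n$-manifolds $Z$ whose boundary consists of $S$ and one other component $S'$. Call $Z$ \emph{valid} if the following hold.
\begin{itemize}
\item[(a)] $H_*(Z,S)=0$, and $\pi_1S'\to\pi_1Z$ is an isomorphism.
\item[(b)] There is an isomorphism $\pi_1Z\cong\tilde K_e$ under which $A=\pi_1S\to\pi_1Z\to K_e$ is the natural map.
\item[(c)] $W=X\cup_SZ$ has a PL embedding in $\R^n$.
\end{itemize}

\emph{A valid $Z$ exists.} Apply Lemma~\ref{lem:kerv} to a lift $A\to\tilde K_e$, and triangulate the result relative to $S$ \cite{munk66}. This gives (a) and (b). Apply Lemma~\ref{lem:kerv} again, to $S'$ and the trivial group, to obtain $Z'$. The manifold $W\cup Z'$ is acyclic and has simply connected boundary. Attaching $Z'$ kills $\pi_1S'$, hence $\pi_1Z$, hence $A$, hence $\pi_1X$. By (F5), $W\cup Z'$ is a ball, which gives (c).

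\emph{A valid $Z$ can be found.} Each requirement has a finite, checkable certificate whenever it holds. For the manifold condition, the certificate consists of common subdivisions of the vertex links with standard spheres or balls. Homology is computable. For the group conditions, it consists of the images of the generators in both directions, together with derivations of the required relations. For (c), it is a rational subdivision of $W$ with rational vertex positions. We enumerate all complexes and certificates until one passes.

Next, subdivide one $n$-simplex of the embedded $Z$ at its barycenter, translate that point to $0$, and dilate by a large integer. This gives $\C_e\cong W$ with property 1.

If $e$ halts, then $K_e$ and $\tilde K_e$ are trivial. So $S'$ is simply connected, and $\pi_1W$ is the quotient of $\pi_1X$ by the normal closure of $A$, which is trivial. As $W$ is acyclic, (F5) gives property 2.

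If $e$ does not halt, then $A\to K_e$ is injective, and so is $A\to\pi_1Z$. Then $\pi_1W=\pi_1X*_A\pi_1Z$ is an amalgam along injective maps, which gives property 3.
\end{proof}

\subsection{Cost Analysis}

Controllers form an infinite-dimensional family, and we have assumed no modulus of continuity. Nevertheless, a bound on the transient length reduces them to finitely many combinatorial types.

\begin{lem}\label{lem:test}
Given $e$ and an integer $L$, one can compute a finite list $\mathcal L$ of edge loops in $X_e$ with these properties.
\begin{enumerate}
\item Every loop in $\mathcal L$ is null-homotopic in $\C_e$.
\item If every loop in $\mathcal L$ is null-homotopic in $X_e$, then for every controller $\xi$ on $\C_e$, the set $\{x\in X_e:\ell_\xi(x)\le L\}$ lies in a loop-trivial open subset of $X_e$.
\end{enumerate}
\end{lem}

\begin{proof}
The barycentric coordinates of $\C_e$ are affine on each simplex. So we can compute an integer $\kappa$ such that each coordinate changes along a path by at most $\kappa$ times its length. Put $m=4(n+1)\kappa L+1$.

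\emph{The list.} Define a finite graph $\mathcal H$. Its nodes are the sequences $\alpha=(v_1,\dots,v_k)$ of vertices of $\C_e$ such that $k\le m$, $v_1\in X_e$, $v_k=0$, and consecutive terms are equal or adjacent. Join $\alpha$ to $\alpha'=(v'_1,\dots,v'_{k'})$ if two conditions hold:
\begin{itemize}
\item $v_1$ and $v_1'$ lie in a common simplex of $X_e$;
\item the index pair $(1,1)$ can be moved to $(k,k')$ by raising one index by one at a time, so that the three vertices involved in each step lie in a common simplex of $\C_e$.
\end{itemize}
In that case, sliding across these simplices shows that the edge path $\alpha$ is homotopic in $\C_e$, relative to its endpoints, to $v_1v_1'$ followed by $\alpha'$.

Along a closed walk in $\mathcal H$, the first vertices trace an edge loop $\omega$ in $X_e$. Composing the homotopies gives $\alpha\simeq\omega\cdot\alpha$, so $\omega$ is null-homotopic in $\C_e$. Let $\mathcal L$ consist of the loops traced by the simple cycles of $\mathcal H$. This proves property 1.

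\emph{Itineraries.} Let $(D,\xi)$ be a controller. Let $\tau$ be the radial map with
\[
\norm{\tau(x)}=\min\big\{\norm{x},\,2\max(\norm{x}-1,0)\big\}.
\]
It is $2$-Lipschitz, maps $\C_e$ into itself, collapses the unit ball to $0$, and fixes $X_e$. For $x\in X_e\cap D$, put $p_x(t)=\tau(\xi(t,x))$ and $p_x(\infty)=0$. By Definition~\ref{def:ctrl}, $p_x(t)$ is jointly continuous in $x$ and $t\in[0,\infty]$. The length of $p_x$ is at most $2\ell_\xi(x)$.

Call $(v_1,\dots,v_k)$, with $k\le m$, an \emph{itinerary} of $x$ if there are times $0=t_0\le\dots\le t_k=\infty$ such that each $p_x([t_{j-1},t_j])$ lies in the open star of $v_j$. We note four facts.

First, an itinerary is a node of $\mathcal H$. Indeed, $v_1$ is a vertex of the smallest simplex containing $x$, and $0$ lies in no open star but its own.

Second, having a given itinerary is an open condition on $x$, by compactness of the intervals.

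Third, two distinct itineraries of the same $x$ are joined in $\mathcal H$. To see this, raise the indices in the chronological order of the times. At each step, the current point of $p_x$ lies in all three open stars.

Fourth, $x$ has an itinerary if $\ell_\xi(x)\le L$. Cut $p_x$ into at most $m$ pieces of length at most $1/(2(n+1)\kappa)$. At the start of each piece some barycentric coordinate is at least $1/(n+1)$, and it stays positive on that piece.

\emph{The open set.} Let $U$ be the open set of all $x\in X_e\cap D$ that have an itinerary. It contains $\{x\in X_e:\ell_\xi(x)\le L\}$. Cut any loop in $U$ into finitely many closed arcs, each with a common itinerary. By the third fact, these itineraries form a closed walk in $\mathcal H$. Each arc lies in the open star of the first vertex of its itinerary. So the loop is homotopic in $X_e$ to the edge loop traced by the walk. A closed walk is homotopic to a product of conjugates of simple cycles, and property 2 follows.
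\end{proof}

\begin{thm}\label{thm:lower}
Let $n\ge6$, and let $F:\mathbb N\to\mathbb N$ be computable. For every sufficiently large $N$, there is a safe set $\C$ of size at most $N$ that satisfies Assumption~\ref{assm:ball} and has the following properties.
\begin{enumerate}
\item For any controllers $\xi_1,\dots,\xi_{n-1}$, there is an $x\in\Omega\setminus\Q$ with $\ell_{\xi_i}(x)>F(N)$ for every $i$.
\item $F(N)<\rho_{n-1}(\C)<\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
By Kleene's recursion theorem \cite{rogers}, there is a computable sequence $e(0),e(1),\dots$ such that machine $e(j)$ acts as follows.
\begin{itemize}
\item For $i\le j+1$, it computes $\C_{e(i)}$, the largest absolute value $N_i$ of a vertex coordinate of $\C_{e(i)}$, and $R_i=i+\max_{h\le i}N_h$.
\item It computes $L_j=\max\{F(N):N\le R_{j+1}\}$ and the list $\mathcal L$ of Lemma~\ref{lem:test} for $e(j)$ and $L_j$.
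\item It searches for null-homotopies in $X_{e(j)}$ of all loops in $\mathcal L$, and halts once it has found them.
\end{itemize}
The first two steps always terminate, because Lemma~\ref{lem:family} uses only the code of a machine and does not run it.

Suppose that $e(j)$ never halts. Then $\pi_1X_{e(j)}\to\pi_1\C_{e(j)}$ is injective. By property 1 of Lemma~\ref{lem:test}, all loops in $\mathcal L$ are null-homotopic in $X_{e(j)}$. The search then succeeds and the machine halts, a contradiction.

So $e(j)$ halts. This has two consequences. By Lemma~\ref{lem:family}, $\C_{e(j)}$ satisfies Assumption~\ref{assm:ball}. By the design of the machine, all loops in $\mathcal L$ are null-homotopic in $X_{e(j)}$.

Now take any $n-1$ controllers on $\C_{e(j)}$. By Lemma~\ref{lem:test}, each set $\{x\in X_{e(j)}:\ell_{\xi_i}(x)\le L_j\}$ lies in a loop-trivial open set. By Lemma~\ref{lem:core}, these $n-1$ sets do not cover $X_{e(j)}$. At an uncovered point, every transient length exceeds $L_j$.

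The sequence $R_j$ is strictly increasing. Given $N\ge R_0$, choose $j$ with $R_j\le N<R_{j+1}$. Then $\C_{e(j)}$ has size at most $N$, and $L_j\ge F(N)$. This proves property 1.

In a safe set of size at most $N$, any point is joined to $0$ by at most $(2N+1)^n+1$ segments, obtained by passing through distinct vertices. Traversing them at unit speed gives
\[
J^*\le c(N)\triangleq2nN(1+nN^2)\big((2N+1)^n+1\big).
\]
Apply property 1 with the computable function $c(N)(F(N)+1)$ in place of $F$. By \eqref{eq:basic}, the resulting set has $\rho_{n-1}>F(N)$. Finally, $\rho_{n-1}\le\rho_1<\infty$ by Lemma~\ref{lem:blf}.
\end{proof}

\begin{rem}
Property 1 does not involve the plant. It applies to the state of any system $\dot x=f(x)+g(x)u$ whose closed loop satisfies Definition~\ref{def:ctrl}. It also applies to the position of a mechanical system with $n\ge6$ degrees of freedom that is released from rest and constrained to $q\in\C$, provided the map $(t,q(0))\mapsto q(t)$ satisfies that definition.
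\end{rem}

\begin{rem}
Theorem~\ref{thm:lower} concerns the worst initial state, and does not say that bad states have large measure. It also does not cover supervisors that switch at state-dependent times. Such discontinuous feedback is known to be nearly optimal in related problems \cite{ab}.
\end{rem}

\section{Examples in Low Dimensions}

For $n\le5$, the surgery in Lemma~\ref{lem:family} is not available. An explicit obstacle still defeats $n-1$ controllers. In $\R^3$, it is a tall pillar that stands on the floor of a cubical room, is tied in a trefoil knot at mid-height, and stops just below the ceiling. The free space is a ball, but it can be contracted only by passing over the top of the pillar.

For each $n\in\{3,4,5\}$, we use a fibered knot $S^{n-2}\subset S^n$ whose fiber is a punctured closed aspherical manifold.
\begin{itemize}
\item For $n=3$, we take the trefoil. Its fiber is a punctured $2$-torus.
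\item For $n=4$, we take the $7$-twist-spun trefoil. Its fiber is the punctured Brieskorn manifold $\Sigma(2,3,7)$ \cite{zeeman,milnor}.
\item For $n=5$, we take a Cappell--Shaneson knot. Its fiber is a punctured $4$-torus \cite{cs}.
\end{itemize}
Filling the punctures shows that the knot exterior is $X=M\setminus\Int(S^1\times D^{n-1})$, where $M$ is a closed oriented bundle over the circle with aspherical fiber. Thus $M$ is aspherical, hence essential, and Lemma~\ref{lem:cover} applies to $X$.

\begin{thm}\label{thm:knot}
Let $n\in\{3,4,5\}$. There is a constant $c>0$ such that, for all large $N$, some safe set $\C_N\subset[-N,N]^n$ satisfies Assumption~\ref{assm:ball} and $\rho_{n-1}(\C_N)\ge cN^2$.
\end{thm}

\begin{proof}
Send a point of the knot to infinity. This gives a PL copy $\Lambda$ of $\R^{n-2}$ in $\R^n$ which, outside a bounded set, is a plane parallel to the last $n-2$ axes. The exterior $X$ is a compact subset of $\R^n\setminus\Lambda$, and the inclusion is a homotopy equivalence. After a translation and a dilation, $\Q$ misses $X\cup\Lambda$. Fix a connected compact polyhedron $X'\subset\R^n\setminus\Lambda$ that contains $X\cup\Q$.

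For large $N$, let $\Lambda_N$ be the part of $\Lambda$ on which $|x_j|\le N-1$ for $3\le j<n$ and $-N\le x_n\le N-1$. It is an $(n-2)$-ball that meets the boundary of $[-N,N]^n$ in one face. Take a regular neighborhood of $\Lambda_N$ in the cube, thin enough to miss $X'$. This is an $n$-ball that meets the boundary of the cube in an $(n-1)$-ball. The closure $\C_N$ of its complement in the cube is therefore a PL ball. Since $X'\subset\Int(\C_N)$, we have $J^*\le c_0$ on $X$, with $c_0$ independent of $N$.

Given controllers $(D_i,\xi_i)$ for $1\le i\le n-1$, put
\[
U_i=\big\{x\in X\cap D_i:\ \sup_t\norm{\xi_i(t,x)}<N-1\big\}.
\]
By Definition~\ref{def:ctrl}, $U_i$ is open in $X$. Trajectories starting in $U_i$ avoid $\Lambda$, because every point of $\Lambda$ of norm less than $N-1$ lies in $\Lambda_N$. They carry any loop in $U_i$ into the unit ball, which also misses $\Lambda$. Thus $U_i$ is loop-trivial in $X$.

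By Lemma~\ref{lem:cover}, some $x\in X$ lies in no $U_i$. By \eqref{eq:basic}, every controller costs at least $(N-1)^2$ from $x$. Hence $\rho_{n-1}(\C_N)\ge(N-1)^2/c_0$.
\end{proof}

\section{Conclusions and Future Work}

We have determined how many non-switching controllers are needed to regulate a single integrator safely, on every polyhedral ball in $\R^n$ with $n\ge3$, at a uniformly bounded multiple of the optimal cost. The number is $n$, and the multiple can then be taken arbitrarily close to $3$. With one controller fewer, the ratio is unbounded, and for $n\ge6$ it has no computable bound in terms of the size of the safe set. All the safe sets involved admit a BLF of the kind required in \cite{bb}. A near-optimality guarantee for such a method, valid from every initial state, must therefore restrict or depend on the geometry of the safe set, or else give up the continuity or the locally uniform regulation of the closed loop.

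Two questions remain open. We have not shown that the constant $3$ is sharp, nor that $n+1$ controllers are necessary for a ratio of $1$. We also have not determined the true growth of $\rho_{n-1}$ for $n=3,4,5$.

\end{document}
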